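# On the linear quadratic problem for systems whose Markov jump parameters pass through a first in last out queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system whose parameters are produced by a Markov chain and reach it through a first in last out queue, with randomly interleaved arrivals and departures. The system runs until the queue is empty. The controller observes the state, the arrival times and the departing parameters. We give a finite test for mean square stability and, for positive definite weights, solve the linear quadratic problem by a nested Riccati equation. We then show that the existence of a control of finite cost is $\Sigma_2$-complete, hence harder than the halting problem. The best decay rate cannot be approximated within any factor, even for a fixed ergodic chain and a fixed dimension. If the chain is ergodic and all entries of the system matrices are perturbed by independent white noises, however weak, the best rate of the perturbed system is computable. It is then approached by controllers made of a stack and finitely many gains. An example shows that linear feedback with finite memory cannot replace the stack.

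## I. Introduction

This note deals with linear systems that receive their parameters through a first in last out (FILO) queue. Let $\{\eta(k),\,k=0,1,\ldots\}$ be a Markov chain on $\{1,\ldots,N\}$, and regard $\eta(k)$ as the label of item $k$. At time zero the queue holds item $0$. At each time $t$, independently of everything else, the next item arrives with probability $\alpha$, or the item on top departs with probability $\beta=1-\alpha$. We define the mode
$$\theta(t)=\begin{cases}0,&\text{at an arrival},\\ \text{the label of the departing item},&\text{at a departure},\end{cases}\tag{1}$$
and the system
$$\Phi:\quad x(t+1)=A_{\theta(t)}x(t)+B_{\theta(t)}u(t)+\delta\,\Xi(t)\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\quad 0\le t<\ell,\tag{2}$$
with $x(0)=x_0$. Here $\ell\le\infty$ is the first time the queue is empty, and $\Xi$ is a white parameter noise, absent when $\delta=0$.

Gutierrez and Costa [1] pointed to FILO queues as a source of jump parameters, with the drilling of sedimentary layers as an example. They solved the linear quadratic problem when the queue is first filled and then emptied, so that the plant sees the chain in reverse time. A continuous time version is in [2]. In many queues, however, arrivals continue during operation. This happens in a stockpile that is fed and reclaimed from the top, or in a buffer that serves its newest packet first. Two consecutive labels may then reach the plant arbitrarily far apart in time, and neither [1] nor the theory of Markov jump linear systems (MJLS) [3] applies.

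We ask how much of that theory survives. Mean square stability still has a finite test (Theorem 3.1). For positive definite weights, the optimal control still comes from a Riccati equation, whose unknown is now a matrix function composed with itself (Theorem 4.1). Stabilizability behaves very differently. For MJLS it amounts to a linear matrix inequality. For $\Phi$ with $\delta=0$ it is $\Sigma_2$-complete, and no algorithm separates systems that can be made to decay very fast from systems that must grow very fast (Theorem 5.1). For an ergodic chain and any $\delta>0$, on the other hand, the best rate is computable and is approached by pushdown controllers with finitely many gains (Theorem 6.1). Linear feedback with finite memory may fail where these controllers succeed (Theorem 6.2).

The stability test uses the least fixed point method known for tree structured and recursive Markov chains [4]–[6], and for their quantum analogues [7]. The weighted Riccati step is that of [1]. The closest hardness result we know is due to Etessami and Yannakakis [8], who showed that the optimal termination probability of a recursive Markov decision process cannot be approximated. Their controller decides what goes on the stack, whereas ours has no influence on the queue and faces a convex quadratic problem. For matrix products, it is undecidable whether the joint spectral radius exceeds one [9], and the Lyapunov exponent cannot be approximated [10]. Our encoding of computations follows Paterson [11] and Hartmanis [12]. That noise can restore computability was observed for invariant measures in [13].

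Section II fixes the notation, and Section III gives the stability test. The linear quadratic problem is solved in Section IV. Sections V and VI treat stabilizability without and with parameter noise, and Section VII closes the note.

## II. Notation and the system setup

We write $\Re^{n,m}$ for the real $n$ by $m$ matrices, a prime for the transpose and $\mathrm{Tr}$ for the trace. Inequalities between symmetric matrices refer to the semidefinite order. The letter $c$ denotes positive constants that may change from line to line.

The chain has transition matrix $\mathcal P=[p_{ij}]$ and initial distribution $\upsilon$. Throughout, $0<\alpha<1$ and $\upsilon_i>0$ for all $i$. The chain is *ergodic* if some power of $\mathcal P$ has positive entries; this is assumed only where stated. In algorithmic statements all data are rational.

We have $x(t)\in\Re^n$ and $u(t)\in\Re^m$. A *control* is a sequence of measurable functions $u(t)$ of $(x(s),\theta(s))$, $s\le t$. Thus a label is seen only when its item departs. The matrices $\Xi(t)\in\Re^{n,n+m}$ have independent standard Gaussian entries. They are independent of each other, of the chain and of the queue events. Hence, for $P\ge0$, the conditional mean of $x(t+1)'Px(t+1)$, given all labels and events and the noise before time $t$, is
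$$(A_ix+B_iu)'P(A_ix+B_iu)+\delta^2\,\mathrm{Tr}(P)\,(\|x\|^2+\|u\|^2),\tag{3}$$
where $x=x(t)$, $u=u(t)$ and $i=\theta(t)$.

We write $\mathbb E_{i,j}$ for the expectation when the queue starts with one item of label $i$ and the next label is drawn from row $j$ of $\mathcal P$. Thus $\mathbb E=\sum_i\upsilon_i\mathbb E_{i,i}$. We let $\zeta(t)$ be the label of the latest item to arrive before time $t$, with $\zeta(t)=j$ if there has been no arrival.

**Definition 2.1.** The system $\Phi$ is *stabilizable* if, for each $x_0$, some control gives
$$\mathbb E\Big\{\sum_{t<\ell}\big(\|x(t)\|^2+\|u(t)\|^2\big)\Big\}<\infty.\tag{4}$$
It is *mean square stable* (MS-stable) if (4) holds with $u=0$ for each $x_0$. Let $\Phi_r$ be the system with $A$, $B$ and $\delta$ divided by $\sqrt r$. The *best rate* is
$$\rho=\inf\{r>0:\ \Phi_r\text{ is stabilizable}\}.$$

Multiplying $x(t)$ and $u(t)$ by $r^{-t/2}$ shows that $\Phi_r$ is stabilizable exactly when (4) can be achieved with the extra weight $r^{-t}$.

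## III. Properties of system $\Phi$

In this section $u=0$. Let
$$\mathcal A_i(Y)=A_i'YA_i+\delta^2\,\mathrm{Tr}(Y)I,\qquad i=0,\ldots,N.$$
These maps are completely positive, that is, sums of maps $Y\mapsto M'YM$. By (3), the mean of $\|x(t)\|^2$ given the modes is $x_0'\mathcal A_{\theta(0)}\cdots\mathcal A_{\theta(t-1)}(I)x_0$, where products denote composition. Let $G_t$ be the event that item $0$ is alone in the queue at time $t$, and define the possibly divergent sums
$$\mathcal H_{ij}=\sum_{t\ge0}\mathbb E_{i,i}\big\{\mathcal A_{\theta(0)}\cdots\mathcal A_{\theta(t-1)}\,\mathbb 1_{G_t}\mathbb 1_{\zeta(t)=j}\big\}.$$

**Lemma 3.1.** The family $\mathcal H$ is the increasing limit of the iterates, started at zero, of
$$\mathcal F_{ij}(\mathcal H)=\mathbb 1_{i=j}\,\mathrm{Id}+\alpha\beta\sum_{k,l}p_{kl}\,\mathcal H_{ik}\,\mathcal A_0\,\mathcal H_{lj}\,\mathcal A_l.\tag{5}$$

*Proof.* Cut a path of positive length counted in $\mathcal H_{ij}$ at the last earlier time when item $0$ was alone, and let $k$ be the value of $\zeta$ at that time. The first part is counted in $\mathcal H_{ik}$. The second consists of the arrival of an item with some label $l$, a path counted in $\mathcal H_{lj}$ that takes place above this item, and the departure of this item. The decomposition is unique. By induction, the $s$-th iterate is a sum over distinct paths that includes all paths of length less than $2s$. ∎

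When $\mathcal H$ is finite, define an operator $\mathcal L$ on $N$-tuples of symmetric matrices by
$$\mathcal L_i(Y)=\alpha\sum_{k,l}p_{kl}\,\mathcal H_{ik}\,\mathcal A_0(Y_l).\tag{6}$$

**Theorem 3.1.** The system $\Phi$ is MS-stable if and only if $\mathcal H$ is finite and the spectral radius of $\mathcal L$ is less than one. This property is decidable.

*Proof.* Put $\bar H_i=\sum_j\mathcal H_{ij}(I)$. The times when item $0$ is alone contribute $\sum_i\upsilon_ix_0'\bar H_ix_0$ to (4). Stability therefore makes $\bar H$ finite, and then $\mathcal H$ is finite by positivity.

Suppose that $\mathcal H$ is finite. Cut each path that ends with $h+1$ items in the queue at the arrivals of the upper $h$ items. This gives
$$\mathbb E_{i,i}\Big\{\sum_{t<\ell}\|x(t)\|^2\Big\}=x_0'\sum_{h\ge0}\big(\mathcal L^h(\bar H)\big)_i\,x_0 .$$
Since $\mathcal L$ is positive and $\bar H_i\ge I$, all these series converge exactly when the spectral radius is less than one.

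For decidability, consider the following statement. There are completely positive maps $\hat{\mathcal H}_{ij}$ and matrices $Y_i\ge0$ such that each $\hat{\mathcal H}_{ij}-\mathcal F_{ij}(\hat{\mathcal H})$ is completely positive and $Y_i\ge I+\hat{\mathcal L}_i(Y)$, where $\hat{\mathcal L}$ is (6) formed with $\hat{\mathcal H}$.

A stable system satisfies it with $\hat{\mathcal H}=\mathcal H$ and $Y=\sum_h\mathcal L^h(I)$. Conversely, any such $\hat{\mathcal H}$ dominates the iterates of (5), so $\mathcal H$ is finite and $\sum_h\mathcal L^h(I)\le Y$. Complete positivity means that the Choi matrix is positive semidefinite [14]. The statement is thus a first order sentence over the reals, which is decidable [15]. ∎

## IV. The FILO jump linear quadratic problem

Let $y(t)=C_{\theta(t)}x(t)+D_{\theta(t)}u(t)$, with $C_i'D_i=0$, $C_i'C_i>0$ and $D_i'D_i>0$. The problem is to minimize, over all controls,
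$$\mathbb E\Big\{\sum_{t<\ell}\|y(t)\|^2+\mathbb 1_{\ell<\infty}\|x(\ell)\|^2\Big\}.\tag{7}$$
By (3), this cost is finite exactly when (4) holds.

We embed (7) in a family of problems, each describing the stay of one item in the queue. A *context* is a pair $Z=(\pi,X)$. Here $\pi\ne0$ is a nonnegative row vector, and $X=(X_{ij})$ is a family of symmetric matrices with $X_{ij}>0$ if $\pi_i>0$ and $X_{ij}=0$ otherwise. The vector $\pi$ weights the unknown label of the item, and $X$ is the cost to go after it departs. Contexts are added, scaled and ordered componentwise.

A *mark* $\mu$ of $Z$ is either $\emptyset$ or a pair $(k,j)$ with $(\pi\mathcal P)_k>0$. The mark $\emptyset$ says that nothing has arrived after the item. The mark $(k,j)$ says that the first and the latest items to arrive after it had labels $k$ and $j$. We put
$$(\gamma_i,j_i)=(1,i)\ \text{ if }\mu=\emptyset,\qquad(\gamma_i,j_i)=(p_{ik},j)\ \text{ if }\mu=(k,j),$$
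and $\bar\pi=\sum_i\gamma_i\pi_i$. The cost attached to $(Z,\mu)$ is
$$J^\mu_Z=\sum_i\gamma_i\,\mathbb E_{i,j_i}\Big\{\pi_i\sum_{t<\ell}\|y(t)\|^2+\mathbb 1_{\ell<\infty}\,x(\ell)'X_{i\zeta(\ell)}x(\ell)\Big\}.\tag{8}$$
For a fixed control it is linear and monotone in $Z$. The cost (7) is $J^\emptyset_{Z_0}$, where $Z_0$ has $\pi=\upsilon$ and $X_{ij}=\upsilon_iI$. By the cost with *horizon* $T$ we mean (8) with the sum restricted to $t<T$ and the last term restricted to $\ell\le T$.

**Lemma 4.1.** Given that the first event is an arrival, and given $x(1)$, the part of $J_Z^\mu$ incurred from time $1$ on equals
$$\sum_l\mathbb E_{l,l}\Big\{\pi^\mu_l\sum_{t<\ell}\|y(t)\|^2+\mathbb 1_{\ell<\infty}\,\mathcal J_{l\zeta(\ell)}\Big\},\tag{9}$$
where time and $\ell$ now refer to the stay of the new item, and
$$\begin{aligned}\pi_l^\mu&=(\pi\mathcal P)_l,&\mathcal J_{lh}&=J_Z^{(l,h)},&&\text{if }\mu=\emptyset,\\ \pi_l^\mu&=(\pi\mathcal P)_k\,p_{jl},&\mathcal J_{lh}&=p_{jl}\,J_Z^{(k,h)},&&\text{if }\mu=(k,j).\end{aligned}\tag{10}$$
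The costs $\mathcal J_{lh}$ are evaluated at the state reached, with the remaining control, and vanish when $\pi_l^\mu=0$. The same decomposition holds for a finite horizon, each part having the horizon that remains.

*Proof.* In the $i$-th term of (8), the new item has label $l$ with probability $p_{j_il}$. Until it departs, the modes, states and controls have the law given by $\mathbb E_{l,l}$, whatever $i$ is. After it departs with $\zeta=h$, the law is that of $\mathbb E_{i,h}$. Summing over $i$ with weights $\gamma_ip_{j_il}$ gives (9). ∎

Both $l$ and $\zeta(\ell)$ are known to the controller once the new item departs, since the items bearing these labels have left the queue.

For $a>0$ and $P\ge0$, define
$$\begin{aligned}\mathcal M_i(P,a)&=-\big(aD_i'D_i+B_i'PB_i+\delta^2\mathrm{Tr}(P)I\big)^{-1}B_i'PA_i,\\ \mathcal R_i(P,a)&=aC_i'C_i+\delta^2\mathrm{Tr}(P)I+A_i'P\big(A_i+B_i\mathcal M_i(P,a)\big),\end{aligned}$$
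and set both to zero at $(0,0)$. Completing the square shows that the sum of (3) and $a\|y\|^2$ is minimized by $u=\mathcal M_i(P,a)x$, with minimum $x'\mathcal R_i(P,a)x$. In particular, $\mathcal R_i$ is monotone and positively homogeneous.

The *nested Riccati equation* for matrices $P^\mu(Z)>0$ is
$$P^\mu(Z)=\beta\sum_{i=1}^N\gamma_i\,\mathcal R_i(X_{ij_i},\pi_i)+\alpha\,\mathcal R_0\big(P^\emptyset(Z^\mu),\bar\pi\big),\tag{11}$$
for all contexts and marks. The *successor* $Z^\mu=(\pi^\mu,X^\mu)$ is itself built from the unknown:
$$X^\emptyset_{lh}=P^{(l,h)}(Z),\qquad X^{(k,j)}_{lh}=p_{jl}\,P^{(k,h)}(Z),\tag{12}$$
with $X^\mu_{lh}=0$ when $\pi_l^\mu=0$. We shall also need a relaxed form of (11).

**Definition 4.1.** A *table* is an indexed family $\mathcal N$ of contexts containing $Z_0$, together with the following data for each $Z\in\mathcal N$ and each of its marks: a matrix $P^\mu(Z)>0$, a member $\tilde Z^\mu$ of $\mathcal N$ and a number $\lambda=\lambda(Z,\mu)>0$. They must satisfy $Z^\mu\le\lambda\tilde Z^\mu$ and
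$$P^\mu(Z)\ge\beta\sum_i\gamma_i\,\mathcal R_i(X_{ij_i},\pi_i)+\alpha\,\mathcal R_0\big(\lambda P^\emptyset(\tilde Z^\mu),\bar\pi\big).\tag{13}$$

Every solution of (11) is a table, with $\tilde Z^\mu=Z^\mu$ and $\lambda=1$. The *controller of a table* keeps a stack with one entry per item in the queue, starting from $(Z_0,\emptyset)$. When the top entry is $(Z,\mu)$, it acts as follows.

- At an arrival it applies $u=\mathcal M_0(\lambda P^\emptyset(\tilde Z^\mu),\bar\pi)x$ and pushes $(\tilde Z^\mu,\emptyset)$.
- At a departure with label $i$ it applies $u=\mathcal M_i(X_{ij_i},\pi_i)x$ and pops the entry. The mark of the entry below becomes $(i,j_i)$ if it was $\emptyset$. Otherwise its second component becomes $j_i$.

For a finite table, this is a deterministic pushdown automaton that selects among finitely many gains.

**Lemma 4.2.** The controller of a table, started from the single entry $(Z,\mu)$, gives $J^\mu_Z\le x_0'P^\mu(Z)x_0$.

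*Proof.* We prove the bound for all finite horizons, by induction and for all entries together. It is trivial for horizon zero. Assume it for horizons up to $T$, and consider horizon $T+1$.

Suppose that the first event is an arrival. By the hypothesis and (12), the term $\mathcal J_{lh}$ in (9) is at most $x(\ell)'X^\mu_{lh}x(\ell)$. Hence (9) is at most the horizon $T$ cost $J^\emptyset_{Z^\mu}$ of the controller started from $(\tilde Z^\mu,\emptyset)$. Since $Z^\mu\le\lambda\tilde Z^\mu$, the hypothesis bounds this cost by $\lambda\,x(1)'P^\emptyset(\tilde Z^\mu)x(1)$.

If the first event is a departure with label $i$, only the terminal matrix $X_{ij_i}$ remains. In both cases the controller applies the minimizing gain. The total cost is therefore bounded by the quadratic form on the right of (13). Monotone convergence completes the proof. ∎

Backward induction over the finitely many mode histories shows that the least horizon $T$ cost is a quadratic form $x_0'P_T^\mu(Z)x_0$. For $T\ge1$, the matrix $P_T^\mu(Z)$ is positive definite and is a sum of values of the maps $\mathcal R_i$. It is nondecreasing in $T$, and monotone and positively homogeneous in $Z$.

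**Theorem 4.1.** The following are equivalent:

(a) $\Phi$ is stabilizable;

(b) $\sup_T\mathrm{Tr}\,P_T^\emptyset(Z_0)<\infty$;

(c) equation (11) has a solution.

When they hold, $P^\mu(Z)=\lim_TP_T^\mu(Z)$ is the smallest solution. Its controller minimizes (7), and the optimal cost is $x_0'P^\emptyset(Z_0)x_0$.

*Proof.* Clearly (a) implies (b), and Lemma 4.2 shows that (c) implies (a).

Assume (b). Under $\mathbb E_{i,j}$ and $\mathbb E_{j,j}$ the modes have the same law, except for the label of the final departure. Apply to the problem $(Z,\mu)$ the control that is optimal for $(Z_0,\emptyset)$ with horizon $T$, replaced by zero at the final departure. Since all $\upsilon_j>0$ and the weights are positive definite, this gives $P_T^\mu(Z)\le cP_T^\emptyset(Z_0)$, with $c$ independent of $T$. All the limits $P^\mu(Z)$ thus exist.

Let $Z_T^\mu$ be the successor (12) formed with $P_T$. Let $S_T$ be the right side of (11) with $P_T^\emptyset(Z_T^\mu)$ in place of $P^\emptyset(Z^\mu)$. Lemma 4.1 gives
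$$P^\mu_{T+1}(Z)\le S_T\le P^\mu_{2T+1}(Z).\tag{14}$$
Indeed, with horizon $T+1$, at most $T$ steps remain when the new item departs. With horizon $2T+1$, at least $T$ steps remain if it departs within $T$ steps, and otherwise we discard the later costs.

For each $\varepsilon\in(0,1)$ we have $(1-\varepsilon)Z^\mu\le Z_T^\mu\le Z^\mu$ when $T$ is large. Monotonicity and homogeneity give $P_T^\emptyset(Z_T^\mu)\to P^\emptyset(Z^\mu)$. Passing to the limit in (14) yields (11), so (c) holds.

Every control costs at least $x_0'P^\mu(Z)x_0$, and Lemma 4.2 shows that this value is attained. Applied to any other solution, the same lemma shows that it dominates $P$. ∎

*Remark 1.* If we set $\alpha=\delta=0$ in (11), the map $Z\mapsto Z^\emptyset$ sends $\pi$ to $\pi\mathcal P$ and $X$ to the family $\sum_ip_{ik}\mathcal R_i(X_{ij},\pi_i)$. This is the coupled Riccati recursion of [1, Theorem 4.1].

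*Remark 2.* The duality of [1] has a counterpart here. Let $\delta=0$ and $\alpha\le1/2$, so that $\ell<\infty$ almost surely. For $\tau=\ell-1-t$, consider
$$z(\tau+1)=A_{\theta(t)}'z(\tau)+C_{\theta(t)}'\omega(\tau),\qquad \mathsf y(\tau)=B_{\theta(t)}'z(\tau)+D_{\theta(t)}'\omega(\tau),$$
where $z(0)$ and the $\omega(\tau)$ are standard Gaussian vectors, independent of each other and of the modes. Telescoping gives
$$x_0'z(\ell)+\sum_tu(t)'\mathsf y(\tau)=x(\ell)'z(0)+\sum_ty(t)'\omega(\tau).$$
Thus (7) is the mean square error of the estimate $-\sum_tu(t)'\mathsf y(\tau)$ of $x_0'z(\ell)$. Theorem 4.1 gives the best linear estimator in which the weight of $\mathsf y(\tau)$ depends only on the modes met from time $\tau$ on.

## V. Stabilizability without parameter noise

A set of integers is $\Sigma_2$ if it has the form $\{e:\exists k\,\forall T\ R(e,k,T)\}$ with $R$ decidable. Let FIN be the set of indices of Turing machines that halt on only finitely many inputs. It is $\Sigma_2$-complete [16, Chapter IV]. In particular, neither FIN nor its complement is recursively enumerable, and FIN cannot be decided with an oracle for the halting problem.

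**Lemma 5.1.** There are integer matrices $F_1,F_2\in\Re^{d,d}$, an integer vector $v$ and a computable sequence of integer vectors $b_e$ with the following property. The function
$$f_e(w)=v'F_{w_k}\cdots F_{w_1}b_e$$
of words $w=w_1\cdots w_k$ over $\{1,2\}$ has finitely many zeros if and only if $e\in\mathrm{FIN}$.

*Proof.* Fix a deterministic universal machine with a one-sided tape. Write its configurations as strings, with the state symbol placed before the scanned cell. On input $\iota$ for machine $e$, it starts from the nonhalting configuration $q_0\langle e\rangle\iota\square$, where $\square$ is a blank. Let $\mathsf C^+$ be the configuration following $\mathsf C$, with one blank appended.

Call a string *well formed* if it has the shape
$$\iota\,|\,\mathsf C_0\,|\cdots|\,\mathsf C_{k-1}\,\#\,\mathsf C_k\,|,\qquad k\ge1,$$
where the $\mathsf C_i$ are configurations and $\mathsf C_k$ is the only halting one. A finite automaton checks this. A well formed string records the run on $\iota$ exactly when
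$$\mathsf C_0|\mathsf C_1|\cdots|\mathsf C_k|\;=\;q_0\langle e\rangle\iota\square\,|\,\mathsf C_0^+|\cdots|\,\mathsf C_{k-1}^+|.\tag{15}$$
There is one such string for each halting input, and none for the other inputs.

Encode the symbols by blocks of equal length over $\{1,2\}$. A machine step changes at most three adjacent symbols. Hence a deterministic finite automaton, independent of $e$, can check the shape and write both sides of (15), apart from the prefix $q_0\langle e\rangle$. It does so by appending a bounded string to each side at each transition.

Read the two sides as integers $n_1,n_2$, in a fixed base in which every symbol is a nonzero digit. Appending given strings is an integer linear map of $(n_1,n_2,1)$. Store this triple in the block of coordinates indexed by the state of the automaton, with zeros elsewhere. This defines $F_1$ and $F_2$, and the prefix defines $b_e$. Let $v$ read $n_1-n_2$ in accepting blocks and the coordinate $1$ in all other blocks. The zeros of $f_e$ then correspond bijectively to the halting inputs. ∎

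We use the following chain. Let $\xi(-1),\xi(0),\ldots$ be independent and uniform on $\{1,2,3,4\}$, and put
$$\eta(k)=(\xi(k-1),\xi(k)).\tag{16}$$
It is ergodic and has $16$ states. We call $\xi(k)$ the *letter* of item $k$. A departing item reveals its own letter and that of the item that arrived just before it.

A *ramp of height* $\nu$ consists of $\nu$ triples (arrival, arrival, departure), starting at time zero, followed by $\nu$ departures. After the triples, the queue holds items $0,1,3,\ldots,2\nu-1$, and the controller knows the letters of all but item $0$. At the end of the ramp item $0$ is still present, so $4\nu<\ell$. A ramp with prescribed letters $\xi(-1),\ldots,\xi(2\nu)$ has probability
$$\tfrac1{16}(\alpha\beta/4)^{2\nu}.\tag{17}$$

**Theorem 5.1.** Let $\delta=0$, let the chain be (16), and fix rational numbers $\alpha\in(0,1)$ and $\Lambda>1$. There are rational matrices $A_i$, of a dimension independent of $\alpha$ and $\Lambda$, and rational matrices $B_i$ with two columns, computable from $e$, such that
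$$\rho\le1/\Lambda\ \text{ if }e\in\mathrm{FIN},\qquad\rho\ge\Lambda\ \text{ if }e\notin\mathrm{FIN}.$$
Stabilizability of $\Phi$ is $\Sigma_2$-complete.

*Proof.* Let $\varphi=\max(1,\|F_1\|,\|F_2\|)$. Choose rational numbers
$$0<\varepsilon\le\frac1{\varphi\Lambda},\qquad\Gamma>\Big(\frac4{\alpha\beta}\Big)^2\Lambda^4\varepsilon^{-8}.$$
The state is $x=(a_0,a_1,a_2,g,h,z,q)$, with $q\in\Re^d$ and the other components scalar. The updates are listed below, and components that are not listed are set to zero.

| Event | Update |
|---|---|
| arrival | $a_1^+=\varepsilon a_0,\quad a_2^+=\varepsilon a_1$ |
| departure, letter $s\in\{1,2\}$ | $a_0^+=\varepsilon a_2,\quad g^+=\Gamma g,\quad z^+=\Gamma z,\quad h^+=\varepsilon h,\quad q^+=\varepsilon F_sq$ |
| departure, letter $3$ | $a_0^+=\varepsilon a_2,\quad g^+=a_0-u_1,\quad h^+=u_1,\quad q^+=u_2b_e$ |
| departure, letter $4$ | $a_0^+=\varepsilon a_2,\quad z^+=h+v'q$ |

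Suppose that consecutive departures spell $3w4$, where $w\in\{1,2\}^k$. Let $a_0$ and $u$ be the values at the letter $3$. Then
$$g=\Gamma^k(a_0-u_1)\ \text{ before the letter }4,\qquad z=\varepsilon^k\big(u_1+f_e(w)u_2\big)\ \text{ after it}.\tag{18}$$

*Case $e\notin\mathrm{FIN}$.* Let $x_0$ be the unit vector along $a_0$, and take any control. For a zero $w$ of $f_e$ of length $k$, consider a ramp of height $\nu=2k+2$ whose last $\nu$ departures spell $3w41^k$. At the letter $3$ we have $a_0=\varepsilon^{3\nu}$, so $|a_0-u_1|$ or $|u_1|$ is at least $\varepsilon^{3\nu}/2$. By (18), and since the last $k$ departures multiply $z$ by $\Gamma^k$,
$$\|x(t)\|\ge\tfrac12\Gamma^k\varepsilon^{4\nu}\quad\text{for some }t\le4\nu.$$
Using (17),
$$\mathbb E\Big\{\sum_{t<\ell}\Lambda^{-t}\|x(t)\|^2\Big\}\ge\frac1{64\Gamma^2}\Big(\Gamma\,(\alpha\beta/4)^2\Lambda^{-4}\varepsilon^8\Big)^\nu .$$
The base exceeds one and $k$ can be arbitrarily large. The left side is therefore infinite, and $\rho\ge\Lambda$.

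*Case $e\in\mathrm{FIN}$.* By superposition it suffices to treat coordinate vectors $x_0$. If $x_0$ is not along $a_0$ or $a_1$, take $u=0$. The first event then annihilates the state or empties the queue.

Otherwise, use $u=0$ until a departure occurs with $a_0\ne0$. Up to that time $\|x(t)\|\le\varepsilon^t$. If such a departure occurs, the earlier events were triples (arrival, arrival, departure), preceded by one arrival and one departure when $x_0$ is along $a_1$. The controller therefore knows the letters of all items in the queue above item $0$.

If the departing letter is not $3$, take $u=0$; the state becomes zero. If it is $3$, read the letters remaining above item $0$ from the top, and apply
$$u=\begin{cases}a_0\,(1,\,-1/f_e(w))',&\text{if they begin with }w4\text{ and }f_e(w)\ne0,\\ 0,&\text{if they begin with }w4\text{ and }f_e(w)=0,\\ a_0\,(1,\,0)',&\text{otherwise},\end{cases}$$
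where $w$ denotes a word over $\{1,2\}$. Use $u=0$ afterwards.

From then on, an arrival or a letter $3$ annihilates the state. In the first two cases so does the letter $4$, by (18). In the third case $g=0$, and $z=0$ at all times $t<\ell$. The factor $\Gamma$ thus acts on a nonzero component only in the second case, for a number of steps bounded by the length of the longest zero of $f_e$. In the first case $|f_e(w)|\ge1$, since $f_e$ takes integer values. Hence
$$\|x(t)\|+\|u(t)\|\le c(\varepsilon\varphi)^t,\qquad t<\ell,$$
with a deterministic $c$. It follows that $\rho\le(\varepsilon\varphi)^2\le1/\Lambda$.

The system is stabilizable exactly when $e\in\mathrm{FIN}$, which proves hardness. Membership in $\Sigma_2$ follows from Theorem 4.1(b), since $P_T^\emptyset(Z_0)$ is a computable rational matrix. ∎

*Remark 3.* Consequently, no algorithmically generated list of linear matrix inequalities, or of other decidable sufficient conditions, recognizes all stabilizable systems. The same holds for nonstabilizable systems.

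## VI. Stabilizability with parameter noise

In this section $\delta>0$ and the chain is ergodic. For a context, write $|Z|=\sum_i\pi_i+\sum_{i,j}\mathrm{Tr}(X_{ij})$. When $\Phi$ is stabilizable, $P$ denotes the smallest solution of (11).

**Lemma 6.1.** There is $\kappa$ such that all $P_T^\mu(Z)$ belong to the closed convex cone
$$\mathcal K=\{Y\ge0:\ \lambda_{\max}(Y)\le\kappa\,\lambda_{\min}(Y)\}.$$
If $\Phi$ is stabilizable, then $P^\mu(Z)\in\mathcal K$ and $P^\emptyset(Z)\ge c|Z|I$ for all contexts.

*Proof.* The minimum defining $\mathcal R_i(Y,a)$ is at least $aC_i'C_i+\delta^2\mathrm{Tr}(Y)I$ and at most the value obtained with $u=0$. So $\mathcal R_i(Y,a)$ lies between two fixed positive multiples of $(a+\mathrm{Tr}\,Y)I$. Taking sums and limits proves the assertions about $\mathcal K$.

The first stage of $J_Z^\emptyset$ costs at least $c\sum_i\pi_i\|x_0\|^2$. By ergodicity, for each $(i,j)$ there is a mode history of positive probability under $\mathbb E_{i,i}$ that empties the queue at some time $t$ with $\zeta(t)=j$. By (3), the conditional terminal cost on this history is at least $\delta^{2t}\mathrm{Tr}(X_{ij})\|x_0\|^2$, for any control. These finitely many bounds give the last assertion. ∎

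**Lemma 6.2.** Suppose that $\Phi$ is stabilizable, and let $\sigma>1$. There is a finite set $\mathcal N$ of contexts with the following property. For every context $Z$ whose matrices lie in $\mathcal K$, there are $\tilde Z\in\mathcal N$ and $\lambda>0$ such that
$$Z\le\lambda\tilde Z,\qquad\lambda P^\emptyset(\tilde Z)\le\sigma P^\emptyset(Z).\tag{19}$$

*Proof.* By homogeneity we may take $|Z|=1$. We may also fix the support $S$ of $\pi$, since there are finitely many supports. Let $\mathcal Z$ be the set of these contexts. Its closure is compact. Let $U$ be the context with $\pi_i=1$ and $X_{ij}=I$ for $i\in S$, and zeros elsewhere.

Take $W$ in the closure of $\mathcal Z$. For $\tau>0$, the pair $W+\tau U$ is a context. As $\tau\downarrow0$, the matrices $P^\emptyset(W+\tau U)$ decrease to a limit $\bar P$, which is positive definite by Lemma 6.1. Choose $\tau$ so that $\tilde Z=W+\tau U$ satisfies $P^\emptyset(\tilde Z)\le\sqrt\sigma\,\bar P$.

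Let $Z\in\mathcal Z$ be close enough to $W$. Then $Z\le\tilde Z$. Moreover, every component of $\sqrt\sigma Z-W$ with $i\in S$ is positive definite. Indeed, each component of $W$ is either zero or positive definite, by the definition of $\mathcal K$. In the former case we use positivity of the component of $Z$, and in the latter its closeness to that of $W$.

Thus $\sqrt\sigma Z\ge W+\tau_1U$ for some $\tau_1>0$, and so $\sqrt\sigma P^\emptyset(Z)\ge\bar P$. This proves (19), with $\lambda=1$, for all $Z\in\mathcal Z$ in a neighborhood of $W$. Finitely many such neighborhoods cover the closure of $\mathcal Z$. ∎

For lower bounds on $\rho$, choose $k\ge1$ such that all entries of $\mathcal P^k$ are at least some $p_*>0$. Let $b_T$ be the minimum of
$$\mathbb E\Big\{\sum_{t<\min(\ell,T)}\big(\|x(t)\|^2+\|u(t)\|^2\big)\Big\}$$
over controls and unit vectors $x_0$. It is the least eigenvalue of a matrix computed by backward induction.

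**Lemma 6.3.** For every $T\ge1$,
$$\rho\ge1-\frac1{c_*b_T},\qquad c_*=p_*\alpha^k\delta^{2k+2}.\tag{20}$$
If $\Phi$ is not stabilizable, then $b_T\to\infty$.

*Proof.* Fix $x_0\neq0$ and a control, and put $m_t=\mathbb E\{\|x(t)\|^2\mathbb 1_{t<\ell}\}$. Consider the event that $t<\ell$ and arrivals occur at times $t,\ldots,t+k-1$. By (3), the integral of $\|x(t+k)\|^2$ over this event is at least $(\alpha\delta^2)^km_t$.

Condition on the events and noises before time $t+k$, and on the labels of the items that entered the queue before time $t$. This determines $x(t+k)$. The label of the newest item has as its conditional law a row of $\mathcal P^k$, which dominates $p_*\upsilon$. The stay of this item is a copy of the original problem. The conditional mean of $\sum(\|x\|^2+\|u\|^2)$ over the first $T$ steps of the stay is therefore at least $p_*b_T\|x(t+k)\|^2$.

After each of these steps the queue is still nonempty. One more application of (3) gives
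$$\sum_{\tau=0}^{T-1}m_{t+k+1+\tau}\ge c_*b_T\,m_t.\tag{21}$$

If $\rho\ge1$, then (20) is trivial. Otherwise take $\rho<s<1$ and a control with $\sum_ts^{-t}m_t<\infty$. Multiplying (21) by $s^{-t}$ and summing over $t$ gives $c_*b_T\le1/(1-s)$. Letting $s\downarrow\rho$ proves (20).

If $\Phi$ is not stabilizable, Theorem 4.1 and Lemma 6.1 give $\lambda_{\min}(P_T^\emptyset(Z_0))\to\infty$. By (3), this eigenvalue is at most $cb_T$, with $c$ independent of $T$. ∎

**Theorem 6.1.** Let $\delta>0$ and let the chain be ergodic.

(a) For every $r>\rho$, the system $\Phi_r$ has a finite table. Its controller, applied to $\Phi$, gives
$$\mathbb E\Big\{\sum_{t<\ell}r^{-t}\big(\|x(t)\|^2+\|u(t)\|^2\big)\Big\}\le c\|x_0\|^2 .$$

(b) There is an algorithm that computes $\rho$ from the data to any prescribed accuracy.

*Proof.* (a) Take $\rho<s<r$ and $\sigma=r/s$. Apply Lemma 6.2 to $\Phi_s$, and add $Z_0$ to $\mathcal N$. To each $Z\in\mathcal N$ attach the matrices $P^\mu(Z)$ of $\Phi_s$. By Lemma 6.1 and (12), the matrices of every successor $Z^\mu$ lie in $\mathcal K$, so (19) supplies $\tilde Z^\mu$ and $\lambda$.

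The Riccati maps of the two systems satisfy $\mathcal R_i^{(r)}(Y,a)=\mathcal R_i^{(s)}(Y/\sigma,a)$. Hence (11) for $\Phi_s$, together with (19), implies (13) for $\Phi_r$. Lemma 4.2 gives the stated bound.

(b) Fix a rational $r>0$, the size of a table, the supports of its contexts and the assignments $(Z,\mu)\mapsto\tilde Z^\mu$. The existence of such a table for $\Phi_r$ is a first order sentence over the reals, hence decidable [15]. A true sentence implies $\rho\le r$, by Lemma 4.2. Enumerating all these sentences produces upper bounds whose infimum is $\rho$, by (a).

The best rate of $\Phi_r$ is $\rho/r$. Applying Lemma 6.3 to $\Phi_r$ gives the computable lower bounds
$$\rho\ge r\Big(1-\frac1{c_*(r)\,b_T(r)}\Big).$$
For $r<\rho$, the right side tends to $r$ as $T\to\infty$. Together with zero, these bounds have supremum $\rho$. We run both enumerations until the gap is below the required accuracy. ∎

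*Remark 4.* The noiseless rate cannot be recovered by letting $\delta\to0$. For the plants of Theorem 5.1, consider a ramp of height $\nu$ with all letters equal to $1$. By (3), the conditional mean of $z^2$ is at least $\delta^2\varepsilon^{6\nu}$ at time $3\nu$, and at least $\delta^2\varepsilon^{6\nu}\Gamma^{2\nu}$ at time $4\nu$. By (17), $\rho\ge\Lambda$ for every $\delta>0$ and every $e$.

It remains to ask whether the stack is needed. A *linear feedback with finite memory* has the form
$$u(t)=K(t,\sigma(t),\theta(t))\,x(t),\qquad\sigma(t+1)=\psi(t,\sigma(t),\theta(t)),$$
where $\sigma(t)$ ranges over a finite set. This class includes the precomputed gains $K_{\theta(t)}(t)$ used in [1] and [3].

**Theorem 6.2.** For the chain (16) and any $\alpha\in(0,1)$, there is a system with $n=3$, $m=1$, $\delta>0$ and $\rho\le1/2$ that no linear feedback with finite memory stabilizes.

*Proof.* Let $x=(a,g,h)$ and $\delta=\Gamma^{-5/2}$, with $\Gamma$ large. Apart from the noise, $a^+=a/2$ in every mode. At an arrival, $g^+=h^+=0$. At a departure with letter $s$,
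$$g^+=\Gamma(h-sg),\qquad h^+=u.$$

At any departure that leaves the queue nonempty, the letter $\hat s$ of the new top item is known, because the item that arrived just after it has departed. Apply $u=\hat s\,\Gamma(h-sg)$ at these times, and $u=0$ otherwise. Any two consecutive noiseless closed loop steps then annihilate $(g,h)$. So a product of $j$ consecutive closed loop matrices has squared Frobenius norm at most $c\Gamma^24^{-j}$. Also $u^2\le c\Gamma^2\|x\|^2$, with $c$ independent of $\Gamma$.

Given the modes, the noise terms are orthogonal. The conditional means $m_t$ of $\|x(t)\|^2$ therefore satisfy
$$m_t\le c\Gamma^24^{-t}m_0+c\,\delta^2\Gamma^4\sum_{\tau<t}4^{-(t-\tau)}m_\tau .$$
Multiply by $2^t$ and sum. Since $\delta^2\Gamma^4=1/\Gamma$, for large $\Gamma$ this bounds $\sum_t2^tm_t$ uniformly over the mode sequences. Thus $\rho\le1/2$.

Now take a linear feedback with finite memory, and $x_0=(1,0,0)$. Consider a ramp of height $\nu$ whose last $\nu$ departures spell $s_1\cdots s_\nu$, all other letters being $1$. These departures have labels $(1,s_1),\ldots,(1,s_\nu)$. Given the ramp, the second moment matrix of $x(3\nu)$ is at least $\delta^24^{-3\nu}I$. Second moments evolve by positive linear maps. Up to this scalar factor, we may therefore bound them below by restarting at time $3\nu$ with second moment $I$.

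Fix the memory state at the restart. Let $Y_j$ be the mean square of $h-s_jg$ just before the $j$-th of these departures. It depends only on the memory state and on $s_1,\ldots,s_j$, and $Y_1\ge1$. By (3),
$$Y_{j+1}\ge\mathbb E\big\{\big(u-s_{j+1}\Gamma(h-s_jg)\big)^2\big\}+\delta^2\,\mathbb E\{\|x\|^2\}.$$
The second term gives $Y_{j+1}\ge\Gamma^{-5}Y_j/17$ in all cases. By the triangle inequality in $L^2$, the first term is at least $\Gamma^2Y_j/4$ for all but at most one value of $s_{j+1}$.

Choose the letters independently and uniformly. Each step is then exceptional with conditional probability at most $1/4$. The probability that more than $0.27(\nu-1)$ steps are exceptional tends to zero as $\nu\to\infty$. There are finitely many memory states, so for large $\nu$ a single word avoids this event for all of them. For that word,
$$Y_\nu\ge\big(\Gamma^{2(0.73)-5(0.27)}/17\big)^{\nu-1}=\big(\Gamma^{0.11}/17\big)^{\nu-1}.$$
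By (17), the left side of (4) is at least
$$\frac{\delta^2}{16\cdot17}\,(\alpha\beta/4)^{2\nu}\,4^{-3\nu}\big(\Gamma^{0.11}/17\big)^{\nu-1}.$$
This tends to infinity with $\nu$ once $\Gamma$ exceeds a constant that depends only on $\alpha$. ∎

## VII. Concluding remarks

We have treated the queue that motivates time reversed Markov jump systems, allowing arrivals and departures to interleave. MS-stability remains decidable, and the Riccati recursion of [1] extends to the nested equation (11), whose controller stores one context per queued item. Without parameter noise, the solvability of this equation is $\Sigma_2$-complete and the best rate cannot be approximated. With the noise in (2) and an ergodic chain, the best rate is computable and finite tables approach it.

Some questions remain open. Theorem 6.1 gives no bound on the size of the table or on the running time, and it does not decide stabilizability when $\rho=1$. The proof of Theorem 5.1 uses zero transition probabilities to reveal hidden letters exactly. We do not know whether the noiseless rate is computable when all $p_{ij}$ are positive.
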